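# Efficient Inference from Stochastic Gradient Descent with Mistuned Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals built from the iterates of stochastic gradient descent (SGD) can be applied to a finished run, but their theory assumes that the run used well-chosen step sizes. With the classical steps $\gamma/t$ and a small gain $\gamma$, the iterates and their average can converge at an arbitrarily slow polynomial rate. We show that such a run still determines the minimizer at the rate $n^{-1/2}$. For a smooth objective in fixed dimension, we construct asymptotically exact root-$n$ confidence intervals for every gain and every positive definite Hessian, using only the iterates and step sizes.

We also find the exact price of mistuning. For all schedules $\eta t^{-\alpha}$ with $0<\alpha\le1$, we compute the local asymptotic minimax covariance and attain it with a single estimator. When $\alpha=1$, this optimality result excludes a null set of Hessians. The optimal covariance is the Polyak–Ruppert covariance exactly when $\alpha\ge1/2$ and, if $\alpha=1$, the gain exceeds the classical threshold. Otherwise it is strictly larger in every direction. The smoothness exponent we require cannot be lowered.

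## 1 Introduction

Many statistical parameters are defined as minimizers of an expected loss $F(x)=\mathbb E f(x,\zeta)$, $x\in\mathbb R^d$. Given i.i.d. samples $\zeta_t$ and a fixed starting point $x_0$, SGD approaches a minimizer $x^*$ through the recursion
$$x_t=x_{t-1}-\eta_tg_t,\qquad g_t=\nabla f(x_{t-1},\zeta_t).\tag{1}$$
Let $A$ be the Hessian of $F$ at $x^*$, with smallest eigenvalue $\lambda_1>0$, and let $S$ be the covariance of $\nabla f(x^*,\zeta)$. If $\eta_t=\eta t^{-\alpha}$ with $1/2<\alpha<1$, the average iterate satisfies [19, 20]
$$\sqrt n(\bar x_n-x^*)\Rightarrow\mathcal N(0,A^{-1}SA^{-1}).\tag{2}$$

Chen, Lee, Tong and Zhang [6] turned (2) into confidence intervals. Their batch-means estimator needs nothing but the iterates, so it can be applied after the fact to the output of existing code.

An analyst who is handed a finished run, however, did not choose its step sizes. Common choices such as $\gamma/t$, $\eta t^{-1/2}$ and $\eta t^{-1/4}$ all lie outside the range of (2). The failure is most severe for $\gamma/t$. If $\gamma\lambda_1<1/2$, the errors of both $x_n$ and $\bar x_n$ are of order $n^{-\gamma\lambda_1}$. This sensitivity to the unknown curvature is the standard objection to the Robbins–Monro schedule [14, 15].

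We therefore ask: *given the iterates and step sizes of a finished run, how accurately can $x^*$ be inferred?* For smooth objectives, the answer is as follows.

| Step sizes | Root-$n$ inference | Optimal covariance |
|---|---|---|
| slowly varying, e.g. $1/\log t$ | impossible | |
| $\eta t^{-\alpha}$, $0<\alpha<1/2$ | possible | larger than $A^{-1}SA^{-1}$ |
| $\eta t^{-\alpha}$, $1/2\le\alpha<1$ | possible | $A^{-1}SA^{-1}$ |
| $\gamma/t$, $\gamma\lambda_1>1/2$ | possible | $A^{-1}SA^{-1}$ |
| $\gamma/t$, $0<\gamma\lambda_1<1/2$ | possible | larger than $A^{-1}SA^{-1}$ (for almost every $A$) |
| $o(1/t)$ | impossible | |

The optimal covariance is explicit. For example, if $d=1$, $\eta_t=\gamma/t$, $b=\gamma A$ and $1/(2b)$ is not an integer, it equals
$$\frac S{A^2}\prod_{1\le k<1/(2b)}\Big(\frac{1-kb}{kb}\Big)^2.\tag{3}$$
With $b=1/5$, the run converges at the rate $n^{-1/5}$. Yet its iterates yield a confidence interval that is asymptotically only six times as long as that of an ideally tuned run, and no valid procedure can lower the factor six.

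We propose two estimators. The *regression estimator* fits the gradient of a polynomial to the pairs $(x_{t-1},g_t)$ and reports a critical point of the fit, with the usual least-squares standard error. It attains the optimal covariance in all four middle rows of the table. For $\gamma/t$ steps it needs a non-resonance condition on the eigenvalues of $A$.

The *checkpoint estimator* has the form of a batch-means estimator and uses a bounded number of iterates. It gives asymptotically exact root-$n$ intervals for $\gamma/t$ steps and every positive definite $A$, though we do not claim that it is efficient.

Our assumptions on the loss are local. Both estimators therefore apply to non-convex objectives, conditionally on convergence to a nondegenerate minimizer.

### 1.1 Some related works

Inference from SGD iterates has been developed through online and bias-reduced batch means [23, 24] and through random scaling [13]. Ni and Huo [16] regress the increments linearly on the iterates to estimate $A^{-1}SA^{-1}$ at the minimax rate. Belomestny, Naumov and Samsonov [3] prove lower bounds for covariance estimation and for the accuracy of (2). These works take $1/2<\alpha<1$ and use $\bar x_n$ as the estimator.

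Lauand and Meyn [12] study averaging for all $\alpha\in(0,1)$ and show that bias can dominate for small $\alpha$. Richardson–Romberg extrapolation [7] reduces step-size bias using additional runs. The lower bound of Duchi and Ruan [8] concerns procedures with access to the samples, and so does not depend on the step sizes.

Fitting a regression to a stochastic approximation run is an old idea. The closest precedents for our first estimator are Lai and Robbins [11] and, especially, Frees and Ruppert [9], who estimate a scalar root by least squares after a Robbins–Monro run. Our second estimator uses the principle behind Prony's method and Shanks extrapolation, which was applied to stochastic algorithms in [21]. To our knowledge, root-$n$ inference for nonlinear problems with an arbitrarily small gain is new, as are the efficiency bounds that exceed $A^{-1}SA^{-1}$.

Several tools in the proofs are classical. We use Poincaré–Dulac normal forms [2], Carleman linearization and mixed normal limit experiments. Lemma A.1 is a polynomial version of the almost sure central limit theorem for stochastic approximation [17]. Excluding an atom by a conditional central limit theorem is a device from urn models [1].

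### 1.2 Notations and organization of the paper

Let $\mathcal F_t=\sigma(\zeta_1,\dots,\zeta_t)$ and $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_d$, with orthonormal eigenvectors $e_1,\dots,e_d$. For a multi-index $l\in\mathbb N_0^d$, put $|l|=\sum_jl_j$ and $y^l=\prod_jy_j^{l_j}$. The upper $q/2$ quantile of the standard normal law is $z_{q/2}$.

We write $X_t\prec t^{-c}$ if $\|X_t\|_{L^p}=O(t^{-c+\epsilon})$ for all $p\ge1$ and $\epsilon>0$. By the Borel–Cantelli lemma, this implies $X_t=O(t^{-c+\epsilon})$ almost surely for every $\epsilon>0$.

Section 2 describes the observation model, and Section 3 states the assumptions. Section 4 presents the estimators, Section 5 the lower bounds, and Section 6 some open questions. All proofs are in the Appendix.

## 2 Background

The analyst observes $x_0,\dots,x_n$ and knows the step-size schedule, but knows neither the samples nor the form of the loss. Since $g_t=(x_{t-1}-x_t)/\eta_t$, the run amounts to the regression data
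$$g_t=\nabla F(x_{t-1})+\xi_t,\qquad\mathbb E_{t-1}\xi_t=0.$$
The target $x^*$ is a zero of the regression function, and the step sizes determine the design.

When $\eta_t=\gamma/t$ and $\gamma\lambda_1<1/2$, the design approaches $x^*$ from one side and stays at a distance much larger than $n^{-1/2}$. Inference is then a problem of extrapolation.

**Example 2.1 (Linear and logistic regression).** Suppose that the covariates have all moments and a nonsingular second moment matrix. In a linear model whose errors are independent of the covariates, centered, nondegenerate and have all moments, $F$ is quadratic and $S$ is a multiple of $A$. In a well-specified logistic model, $F$ is infinitely differentiable and $S=A$. Both satisfy Assumption 3.2 below for every $s$.

## 3 Assumptions and Error Bounds

**Assumption 3.1 (Step sizes).** The step sizes are deterministic, positive and tend to zero. The following limits exist:
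$$\alpha=\lim_t t\,(\eta_t/\eta_{t+1}-1)\in[0,\infty),\qquad\gamma=\lim_t t\eta_t\in[0,\infty].$$

This covers $\eta(t+c)^{-\alpha}$, with or without logarithmic factors. If $0<\gamma<\infty$, then $\alpha=1$. If $\gamma=\infty$, then $\alpha\le1$.

**Assumption 3.2 (Local smoothness and noise).** There are a ball $\mathcal B$ around $x^*$, a number $s>1$ and a polynomial $P$ such that, on $\mathcal B$,
$$\mathbb E\nabla f(x,\zeta)=\nabla F(x)=\nabla P(x)+O(\|x-x^*\|^s).$$
Here $\nabla P(x^*)=0$, and $A=\nabla^2P(x^*)$ is positive definite. Each moment of $\nabla f(x,\zeta)$ is bounded on $\mathcal B$. Its covariance is continuous at $x^*$, where it equals a positive definite matrix $S$.

The exponent
$$\beta=\min\{\alpha/2,\ \gamma\lambda_1\}$$
measures how fast the iterates converge. Our threshold for root-$n$ inference is $s\beta>1/2$. For an infinitely differentiable objective, it says only that $\alpha>0$ and $\gamma>0$.

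**Assumption 3.3 (Non-resonance).** If $0<\gamma<\infty$, put $b=\gamma(\lambda_1,\dots,\lambda_d)$ and $\mathcal K=\{l\in\mathbb N_0^d:\langle l,b\rangle\le1/2\}$. The numbers $\langle l,b\rangle$, $l\in\mathcal K$, are distinct and different from $1/2$.

This imposes nothing when $\gamma\lambda_1>1/2$, including the case $\gamma=\infty$. For each $\gamma$ it holds for Lebesgue-almost every $A$. It excludes repeated slow eigenvalues, whose analogue in explosive autoregressions makes least squares inconsistent [18].

Let $\mathcal E=\{x_t\to x^*\}$. We assume that $\mathbb P(\mathcal E)>0$, and all limits in Section 4 are taken under $\mathbb P(\cdot\mid\mathcal E)$. The following standard bound shows that $\mathbb P(\mathcal E)=1$ for strongly convex problems.

**Lemma 3.4.** Let Assumption 3.1 hold with $\alpha,\gamma>0$. Suppose that, for some $\mu>0$ and all $x$ and $p\ge 1$,
$$\langle\mathbb E\nabla f(x,\zeta),x-x^*\rangle\ge\mu\|x-x^*\|^2,\qquad\|\nabla f(x,\zeta)\|_{L^p}\le C_p(1+\|x-x^*\|).$$
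Then $x_t-x^*\prec t^{-\min(\alpha/2,\gamma\mu)}$. If $\gamma=\infty$, then also $\|x_t-x^*\|_{L^p}=O(\sqrt{\eta_t})$ for every $p$.

## 4 Estimators from a Finished Run

Throughout this section, $K$ is a fixed integer with $(K+1)\beta>1/2$.

### 4.1 Regression estimator

Let $\mathcal P$ be the space of polynomials of degree at most $K+1$, modulo constants. Let $\Phi(x)$ be the matrix whose columns are the gradients of the monomials $x^k$, $1\le|k|\le K+1$. Put $S_n=n^{-1}\sum_{t\le n}g_tg_t^\top$, replaced by $I$ if it is singular, and define
$$V_n=I+\sum_{t=1}^n\Phi(x_{t-1})^\top S_n^{-1}\Phi(x_{t-1}),\qquad\hat\theta=V_n^{-1}\sum_{t=1}^n\Phi(x_{t-1})^\top S_n^{-1}g_t.$$
These are functions of finitely many running sums, so they can be computed in one pass.

The fitted objective is $\hat F_n(x)=\sum_k\hat\theta_kx^k$. Let $\hat x_n$ be a critical point of $\hat F_n$ nearest to $x_n$, and set
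$$\hat A_n=\nabla^2\hat F_n(\hat x_n),\qquad\hat\Sigma_n=n\hat A_n^{-1}\Phi(\hat x_n)V_n^{-1}\Phi(\hat x_n)^\top\hat A_n^{-1}.$$
These quantities exist with probability tending to one. Otherwise, define them arbitrarily.

The limiting covariance is described by a finite-dimensional space $\mathcal T$ of square-integrable random vectors. Let $U$ be uniform on $(0,1)$.

- If $\gamma<\infty$, let $\mathcal T$ be the span of the vectors $U^{-\nu}e_j$ with $1\le j\le d$ and $\nu\in\Lambda_j$, where
$$\Lambda_j=\{l_1b_1+\dots+l_jb_j:l_i\in\mathbb N_0\}\cap(0,1/2).$$
- If $\gamma=\infty$, let $Z\sim\mathcal N(0,C)$ be independent of $U$, where $AC+CA=S$. Let $\mathcal T$ be the span of the vectors $\nabla Q(U^{-\alpha/2}Z)$, where $Q$ is a homogeneous polynomial of degree $k+1$ with $1\le k<1/\alpha$.

In neither case does $\mathcal T$ contain a nonzero constant. We may thus define positive definite matrices $\Gamma$ and $\Sigma$ by
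$$v^\top\Gamma^{-1}v=\min_{w\in\mathcal T}\mathbb E\,(v+w)^\top S^{-1}(v+w),\qquad\Sigma=A^{-1}\Gamma A^{-1}.\tag{4}$$
They depend only on $A$, $S$, $\alpha$ and $\gamma$. In particular, taking $K$ larger than necessary costs nothing asymptotically.

**Theorem 4.1 (Limit law of the regression estimator).** Under Assumptions 3.1–3.3 with $s\beta>1/2$,
$$\sqrt n(\hat x_n-x^*)\Rightarrow\mathcal N(0,\Sigma),\qquad\hat\Sigma_n\to\Sigma\quad\text{in probability}.$$

Slutsky's lemma gives the confidence intervals.

**Corollary 4.2.** Under the same conditions, for every $v\ne0$, the interval $v^\top\hat x_n\pm z_{q/2}(v^\top\hat\Sigma_nv/n)^{1/2}$ covers $v^\top x^*$ with probability tending to $1-q$.

Section 5 shows that $\Sigma$ is optimal. The next result evaluates it.

**Proposition 4.3 (Price of mistuning).** Under the conditions of Theorem 4.1, the following hold.

1. If $\alpha\ge1/2$ and $\gamma\lambda_1>1/2$, then $\Gamma=S$. In every other case, $\Gamma-S$ is positive definite.
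2. If $\gamma<\infty$ and $S$ is diagonal in the basis $(e_j)$, as in Example 2.1, then so is $\Gamma$, and
$$\Gamma_{jj}=S_{jj}\prod_{\nu\in\Lambda_j}\Big(\frac{1-\nu}{\nu}\Big)^2.$$
3. If $\gamma=\infty$, then in every dimension
$$\Gamma\preceq S\prod_{1\le k<1/(2\alpha)}\Big(\frac{1-k\alpha}{k\alpha}\Big)^2.$$
If $d=1$ and $1/4\le\alpha<1/2$, then $\Gamma=S\big(1-\frac{1-2\alpha}{3(1-\alpha)^2}\big)^{-1}$.

Thus the schedule $\eta t^{-1/2}$ loses nothing. The schedule $\eta t^{-1/4}$ multiplies the variance by $27/19$ when $d=1$, and by at most $9$ in general.

**Remark 4.4 (Choice of the degree).** If $\gamma=\infty$, then $\beta$ is known from the schedule. If $\gamma<\infty$, any positive lower bound on $\lambda_1$ gives a valid $K$. Theorem 4.1 also holds with the data-driven choice $K=\lceil1/\hat\beta\rceil$, where
$$\hat\beta=\min\big\{1/2,\ -\log\|x_n-x_{\lfloor n/2\rfloor}\|/\log n\big\},$$
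and $K=1$ if $\hat\beta\le0$. No prior knowledge of the curvature is then needed.

### 4.2 Checkpoint estimator

We now remove Assumption 3.3. Let $0<\gamma<\infty$, fix $v\ne0$ and an integer $M\ge1$, and put
$$\rho=e^{-1/(2\gamma)},\qquad J=\binom{d+K}{d}-1,\qquad t_k=\min\{t:\eta_1+\dots+\eta_t\ge k\}.$$
The checkpoints $t_k$ grow geometrically, with $t_{k+1}/t_k\to\rho^{-2}$. Let $L$ be the shift of sequences, $(La)_k=a_{k+1}$, and define
$$X_k=v^\top x_{t_k},\qquad X'=\Big(\frac{L-\rho}{1-\rho}\Big)^JX.$$
Let $k_0$ be the largest $k$ with $t_{k+J(J+2)}\le n$. For $0\le i\le M+1$, put $k_i=k_0-i\lfloor\sqrt{k_0}\rfloor$ and $n_i=t_{k_i}$.

Let $\Pi$ be the compact set of polynomials $p$ of degree $J$ that satisfy $p(1)=1$ and have all their roots in $[0,\rho^{1/(K+1)}]$. We learn a filter from the earliest window:
$$\hat p\in\operatorname*{argmin}_{p\in\Pi}\ \sum_{j=0}^{J-1}\big((L-1)p(L)X'\big)_{k_{M+1}+j}^2.$$
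We then apply a power of this filter to the other windows:
$$Y_i=\big(\hat p(L)^{J+1}X'\big)_{k_i}\quad(0\le i\le M),\qquad\hat\sigma^2=\frac1M\sum_{i=1}^Mn_i(Y_i-Y_0)^2.$$

**Theorem 4.5 (Exact intervals for every Hessian).** Under Assumptions 3.1 and 3.2 with $0<\gamma<\infty$ and $s\beta>1/2$, the statistic $\sqrt{n_0}(Y_0-v^\top x^*)/\hat\sigma$ converges to Student's law with $M$ degrees of freedom. The resulting confidence interval is asymptotically exact and has length $O_p(n^{-1/2})$.

### 4.3 Intuition behind the proof

Take $d=1$ and $b=\gamma A<1/2$. Then $x_t-x^*\approx Wt^{-b}$ for a random $W\ne0$, so the regressors $(x_t-x^*)^k$ behave like the time trends $t^{-kb}$. Estimating $x^*$ comes down to estimating the intercept of this regression.

A trend with $kb>1/2$ is square-summable. It is concentrated at the start of the run and does not interfere with the intercept. A trend with $kb<1/2$ is spread over the whole run and must be projected out.

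After rescaling time to $(0,1)$, the information left for the intercept is the squared $L^2$ distance from $1$ to the span of the functions $u^{-kb}$ with $0<kb<1/2$. The factors $W^k$ do not change this span. The distance is given by the formula underlying Müntz's theorem, which yields (3).

In higher dimensions, the nonlinearity mixes slow and fast directions. We separate them by a polynomial change of variables, used only in the analysis.

## 5 Lower Bounds

For an objective $F$, let $\mathbb P_F$ be the law of the run with loss $f(x,\zeta)=F(x)+\langle\zeta,x\rangle$ and $\zeta\sim\mathcal N(0,S)$. A procedure that is valid under our assumptions must in particular be valid in these models. We allow it to know $S$.

**Theorem 5.1 (Optimality of $\Sigma$).** Let $F$ be a strongly convex $C^2$ function with Lipschitz gradient that satisfies the conditions of Theorem 4.1. There are finitely many smooth, compactly supported functions $\varphi_a$ and sequences $\sigma_{a,n}\to\infty$ with the following properties. Let $\mathbb P_{n,h}$ be the law of the run for
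$$F_{n,h}=F+\sum_ah_a\varphi_a/\sigma_{a,n},$$
let $x^*_{n,h}$ be the minimizer of $F_{n,h}$, and fix $v\ne0$.

1. For all estimators $\vartheta_n=\vartheta_n(x_0,\dots,x_n)$ and every bounded, continuous, nondecreasing loss $\ell\ge0$,
$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|h\|\le c}\mathbb E_{n,h}\,\ell\big(\sqrt n\,|\vartheta_n-v^\top x^*_{n,h}|\big)\ \ge\ \mathbb E\,\ell\big(|\mathcal N(0,v^\top\Sigma v)|\big).$$
2. Suppose that intervals $I_n$ based on the run have asymptotic coverage at least $1-q$, uniformly over bounded sets of $h$. If $\sqrt n|I_n|\to2a$ in $\mathbb P_F$-probability for a constant $a$, then $a\ge z_{q/2}(v^\top\Sigma v)^{1/2}$.
3. The conclusions of Theorem 4.1 hold under $\mathbb P_{n,h}$, centered at $x^*_{n,h}$, uniformly over bounded sets of $h$. Hence the regression estimator attains both bounds.

The last result shows that the exponent in the condition $s\beta>1/2$ is sharp.

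**Theorem 5.2 (Necessity of the threshold).** Let Assumption 3.1 hold, and let $F(x)=x^\top Ax/2$. Suppose that $s>1$ and $s\beta<1/2$. Then there are $\epsilon>0$ and smooth strongly convex functions $F_n$ such that, as $n\to\infty$:

- $\nabla F_n-\nabla F\to0$ in the Hölder norm $C^s$;
- the minimizers of $F_n$ and $F$ are at distance $n^{-1/2+\epsilon}$;
- the total variation distance between the two laws of $(x_1,\dots,x_n)$ tends to zero.

In particular, if $\alpha=0$ or $\gamma=0$, then for every $s$ no estimator is uniformly root-$n$ consistent on a $C^s$ neighborhood of $\nabla F$.

## 6 Conclusions and Future Works

A mistuned SGD run contains much more information than its last iterate or its average. For smooth objectives and the schedules considered here, any run that converges at a polynomial rate supports root-$n$ inference. Away from resonances, (4) gives the exact loss relative to a well-tuned run.

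Two boundary questions remain open: the optimal constant at resonant Hessians, and the case $s\beta=1/2$.

Our results are asymptotic, for fixed $d$, and we have not studied them numerically. The number of regression coefficients grows quickly with $d$ and $1/\beta$. With $\gamma/t$ steps, information about the curvature in fast directions accumulates only logarithmically. Finite-sample bounds would therefore be valuable, as would extensions to momentum and adaptive step sizes.

## Appendix A. Preliminaries

### A.1 Standard results

*Regular variation* [4]. If $a_t>0$ and $t(a_{t+1}/a_t-1)\to c$, then $a_t$ is regularly varying of index $c$. In particular, $a_t=t^{c+o(1)}$. For a regularly varying sequence of index $c$, Karamata's theorem gives:

- $\sum_{t\le n}a_t\sim na_n/(1+c)$ if $c>-1$;
- $\sum_{t\le n}a_t$ is slowly varying if $c=-1$;
- $\sum_{t>n}a_t\sim na_n/|1+c|$ if $c<-1$.

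*Martingale central limit theorem* [10, Corollary 3.1]. Let $X_{n,t}$ be square-integrable martingale differences for $(\mathcal F_t)$. Suppose that, in probability,
$$\sum_t\mathbb E_{t-1}X_{n,t}X_{n,t}^\top\to G,\qquad\sum_t\mathbb E_{t-1}\|X_{n,t}\|^4\to0.$$
Then $\sum_tX_{n,t}$ converges stably to $G^{1/2}N$, where $N$ is standard normal and independent of $\mathcal F_\infty$.

If $G$ is deterministic and only times $t>m_n$ contribute, the convergence also holds conditionally on $\mathcal F_{m_n}$, in probability. To see this, apply the theorem given arbitrary events in $\mathcal F_{m_n}$ whose probabilities are bounded below.

*Müntz distance formula* [5, Section 4.2]. For a finite set $\Lambda\subset(0,1/2)$,
$$\min_{(c_\nu)}\int_0^1\Big(1+\sum_{\nu\in\Lambda}c_\nu u^{-\nu}\Big)^2du=\prod_{\nu\in\Lambda}\Big(\frac{\nu}{1-\nu}\Big)^2.\tag{5}$$

From now on we use coordinates in which $x^*=0$ and $A$ is diagonal. This preserves $\mathcal P$. The ridge penalty in $V_n$ becomes another fixed positive definite quadratic form on $\mathcal P$, which is all that we use about it.

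### A.2 Proof of Lemma 3.4

For each integer $k\ge1$,
$$\|x+y\|^{2k}\le\|x\|^{2k}+2k\|x\|^{2k-2}\langle x,y\rangle+C\big(\|x\|^{2k-2}\|y\|^2+\|y\|^{2k}\big).$$
Apply this to (1), and use Young's inequality in the form $\eta^2\|x\|^{2k-2}\le\epsilon\eta\|x\|^{2k}+C_\epsilon\eta^{k+1}$. For every $\mu'<\mu$ and all large $t$, the moments $u_t=\mathbb E\|x_t\|^{2k}$ satisfy
$$u_t\le(1-2k\mu'\eta_t)u_{t-1}+C\eta_t^{k+1}.$$
If $\gamma=\infty$, then $\eta_{t-1}^k=\eta_t^k(1+o(\eta_t))$, and induction gives $u_t=O(\eta_t^k)$. If $\gamma<\infty$, induction gives $u_t=O(t^{-2kc})$ for every $c<\min(1/2,\gamma\mu')$. ∎

### A.3 Localization

Replace $s$ by $\min(s,K+1)$ and truncate $P$ so that $P\in\mathcal P$. Choose $\mu<\lambda_1$ such that $\beta_0=\min(\alpha/2,\gamma\mu)$ still satisfies $s\beta_0>1/2$. Shrink $\mathcal B$ until $\langle\nabla F(x),x\rangle\ge\mu\|x\|^2$ on $\mathcal B$.

Fix a large integer $m$. After time $m$, replace the stochastic gradient at points $x\notin\mathcal B$ by $Ax+\nabla f(0,\zeta)$. The modified run equals the original one on the event $\mathcal E_m=\{x_t\in\mathcal B\text{ for all }t\ge m\}$. These events increase with $m$, and their union contains $\mathcal E$.

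Stable convergence is preserved under restriction to an event. It is therefore enough to prove our limit theorems, in the stable sense, for the modified run given $\mathcal F_m$. We work with this run through Appendix D.

The proof of Lemma 3.4 applies to it, so $x_t\prec t^{-\beta_0}$. We can write
$$g_t=\nabla P(x_{t-1})+r_t+\xi_t,\qquad r_t\prec t^{-s\beta_0},\tag{6}$$
where $\xi_t=0$ for $t\le m$. The martingale differences $\xi_t$ have uniformly bounded conditional moments of each order, and $\mathbb E_{t-1}\xi_t\xi_t^\top\to S$ almost surely. Consequently $\sum_t\|r_t\|^2<\infty$ and $S_n\to S$ almost surely.

### A.4 A weighted law of large numbers

**Lemma A.1.** Let $z_t$ be adapted and bounded in every $L^p$, with
$$z_t=z_{t-1}-\eta_tA'z_{t-1}+\sqrt{\eta_t}\,\xi'_t+\omega_t.$$
Assume that $A'$ is diagonal and positive definite, and that $\|\omega_t\|_{L^p}=o(\eta_t)$ for every $p$. Assume also that the $\xi'_t$ are martingale differences, bounded in every $L^p$, whose conditional covariances tend to a positive definite matrix $S'$.

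Let $w_t=\eta_t^r$, where $r\ge0$ if $\gamma=\infty$ and $r=1$ otherwise. If $\sum_t w_t=\infty$, then for every polynomial $h$,
$$\frac{\sum_{t\le n}w_th(z_{t-1})}{\sum_{t\le n}w_t}\to\mathbb Eh(Z')\quad\text{in }L^1,$$
where $Z'\sim\mathcal N(0,C')$ and $A'C'+C'A'=S'$. The matrix $C'$ is positive definite.

*Proof.* The last claim follows from $C'=\int_0^\infty e^{-uA'}S'e^{-uA'}du$. Consider the operator
$$\mathcal L\psi=-\langle A'z,\nabla\psi\rangle+\tfrac12\operatorname{tr}(S'\nabla^2\psi).$$
It is triangular on monomials, with nonzero diagonal except on the constants. Gaussian integration by parts gives $\mathbb E\mathcal L\psi(Z')=0$. Hence $h-\mathbb Eh(Z')=\mathcal L\psi$ for some polynomial $\psi$.

By Taylor's formula,
$$\psi(z_t)-\psi(z_{t-1})=\eta_t\mathcal L\psi(z_{t-1})+d_t+o_{L^1}(\eta_t),$$
where $d_t$ is a martingale difference with $\mathbb Ed_t^2=O(\eta_t)$. Multiply by $c_t=w_t/\eta_t$, sum over $t\le n$, and put $\bar w_n=\sum_{t\le n}w_t$.

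In both cases $|c_{t+1}-c_t|=o(w_t)$. Thus the total variation and the maximum of $(c_t)_{t\le n}$ are $o(\bar w_n)$. Summation by parts shows that the left side is $o_{L^1}(\bar w_n)$. The martingale has variance $O(\sum_{t\le n}c_tw_t)=o(\bar w_n^2)$. Dividing by $\bar w_n$ proves the claim. ∎

## Appendix B. The Design Generated by SGD

**Proposition B.1.** Under the conditions of Theorem 4.1, there are a deterministic basis $(Q_a)$ of $\mathcal P$, a partition of its indices into $\mathcal I_1,\mathcal I_2,\mathcal I_3$, and deterministic numbers $\sigma_{a,n}>0$ with the following properties. Put
$$u_{a,t}=\frac{\nabla Q_a(x_{t-1})}{\sigma_{a,n}},\qquad G_n^{(i)}=\Big(\sum_{t\le n}u_{a,t}^\top S^{-1}u_{a',t}\Big)_{a,a'\in\mathcal I_i}.$$

- **(a)** The first $d$ basis elements are the coordinate functions. They belong to $\mathcal I_1$ and have $\sigma_{a,n}=\sqrt n$. All others satisfy $\nabla Q_a(0)=0$.
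- **(b)** For $a\in\mathcal I_1$, $\sigma_{a,n}$ is regularly varying with positive index. In probability, $G_n^{(1)}\to G$, where $G$ is almost surely positive definite and the leading $d\times d$ block of $G^{-1}$ is $\Gamma$.
- **(c)** For $a\in\mathcal I_2$, $\sigma_{a,n}$ is slowly varying and tends to infinity. The matrix $G_n^{(2)}$ has a positive definite limit in probability.
- **(d)** For $a\in\mathcal I_3$, we have $\sigma_{a,n}=1$, $\nabla^2Q_a(0)=0$, and $\sum_t\|u_{a,t}\|^2<\infty$ almost surely.

### B.1 Proof when $\gamma<\infty$

Call an index $j$ *slow* if $b_j<1/2$ and *fast* if $b_j>1/2$. Assumption 3.3 excludes equality. Put $b'_j=\min(b_j,1/2)$, so that $b_j'\ge\beta_0$. Every $l\in\mathcal K$ is supported on slow indices and has $|l|\le K$.

If $|l|\ge2$ and $l\notin\mathcal K$, then $\langle l,b'\rangle>1/2$. Indeed, either $l$ is supported on slow indices and $\langle l,b'\rangle=\langle l,b\rangle$, or $\langle l,b'\rangle\ge1/2+b'_1$. We may therefore fix $\delta>0$ such that
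$$\tfrac12+\delta\le\min\{1,s\beta_0\},\qquad\tfrac12+\delta\le\langle l,b'\rangle\quad\text{whenever }|l|\ge2,\ l\notin\mathcal K.\tag{7}$$

**Step 1: normal form.** There is a polynomial map $H(x)=x+O(\|x\|^2)$ whose Jacobian $\partial H$ satisfies
$$\partial H(x)\nabla P(x)=AH(x)+R(H(x))+(\text{terms of degree}>K),\tag{8}$$
where every monomial $y^l$ of the polynomial map $R$ has $|l|\ge2$ and $l\notin\mathcal K$.

To construct $H$, proceed by increasing degree. For $|l|\ge2$, the substitution $y_j\mapsto y_j+cy^l$ changes the coefficient of $y^l$ in the $j$th component of the vector field by $c(\langle l,\lambda\rangle-\lambda_j)$. All its other effects have higher degree. For $l\in\mathcal K$, Assumption 3.3 gives $\langle l,\lambda\rangle\ne\lambda_j$, so this coefficient can be removed.

Put $y_t=H(x_t)$ and $\xi'_t=\partial H(x_{t-1})\xi_t$. By (6), (7), (8) and Taylor's formula,
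$$y_t=(I-\eta_tA)y_{t-1}-\eta_t\xi'_t+\eta_t\omega_t,\qquad\omega_t+R(y_{t-1})\prec t^{-1/2-\delta}.\tag{9}$$

Fix $t_*$ such that $\eta_t\lambda_d<1$ for $t>t_*$, and take $m\ge t_*$. The product $\pi_{j,t}=\prod_{t_*<i\le t}(1-\eta_i\lambda_j)$ is regularly varying of index $-b_j$. Solving (9) gives
$$W_{j,t}:=\frac{y_{j,t}}{\pi_{j,t}}=W_{j,m}+\sum_{i=m+1}^t\frac{\eta_i}{\pi_{j,i}}(\omega_{j,i}-\xi'_{j,i}).\tag{10}$$

**Step 2: rates.** We claim that
$$y_{j,t}\prec t^{-b'_j}\quad\text{for all }j,\qquad\omega_t\prec t^{-1/2-\delta}.\tag{11}$$
Suppose that $y_{j,t}\prec t^{-\min(b'_j,c)}$ for all $j$ and some $c\ge\beta_0$. This holds for $c=\beta_0$. For $|l|\ge2$,
$$\sum_jl_j\min(b'_j,c)\ge\min\{\langle l,b'\rangle,\ c+\beta_0\}.$$
Hence (7), (9) and Hölder's inequality give $\omega_t\prec t^{-\min(1/2+\delta,\,c+\beta_0)}$.

In (10), apply Minkowski's inequality to the drift and Burkholder's inequality to the martingale. We obtain $y_{j,t}\prec t^{-\min(b'_j,\,c+\beta_0)}$. Finitely many repetitions prove (11).

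**Step 3: slow coordinates have nonzero limits.** Let $j$ be slow. The martingale in (10) is bounded in $L^2$, and by (11) the drift converges absolutely. Thus $W_{j,t}$ converges almost surely to a limit $W_j$. Put
$$\kappa_n^2=S_{jj}\sum_{t>n}\eta_t^2\pi_{j,t}^{-2}=n^{2b_j-1+o(1)}.$$
The drift part of $W_j-W_{j,n}$ is $\prec n^{b_j-1/2-\delta}$, hence $o_p(\kappa_n)$.

The martingale part, divided by $\kappa_n$, has conditional variance tending to one. The fourth moments of its terms sum to $O(1/n)$. The conditional central limit theorem, applied after truncating the convergent series, gives
$$\mathbb E_n\exp\{\mathrm i(W_j-W_{j,n})/\kappa_n\}\to e^{-1/2}\quad\text{in probability}.$$

Let $I_0$ be the indicator of $\{W_j=0\}$. We have $I_0=I_0e^{\mathrm iW_j/\kappa_n}$, and $\mathbb E_nI_0\to I_0$ in $L^1$. Therefore
$$\mathbb EI_0=\Big|\mathbb E\big[(\mathbb E_nI_0)\,e^{\mathrm iW_{j,n}/\kappa_n}\,\mathbb E_ne^{\mathrm i(W_j-W_{j,n})/\kappa_n}\big]\Big|+o(1)\le e^{-1/2}\,\mathbb EI_0+o(1).$$
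So $W_j\ne0$ almost surely.

**Step 4: fast coordinates.** Let $z_t$ be the vector of fast coordinates of $y_t/\sqrt{\eta_{t+1}}$. For a fast $j$, Burkholder's inequality and Karamata's theorem bound the martingale part of $y_{j,t}$ by $O(t^{-1/2})$ in every $L^p$. The other parts are $\prec t^{-\min(b_j,1/2+\delta)}$. Hence $z_t$ is bounded in every $L^p$.

Moreover, $\sqrt{\eta_t/\eta_{t+1}}=1+\eta_t/(2\gamma)+o(\eta_t)$. By (9) and (11), Lemma A.1 applies to $z_t$. Its matrices $A'$ and $S'$ are the fast blocks of $A-I/(2\gamma)$ and $S$.

**Step 5: the basis.** For $2\le|k|\le K+1$, let $Q_k$ be $H(x)^k$ truncated at degree $K+1$. Since $Q_k$ equals $x^k$ plus terms of higher degree, these polynomials and the coordinate functions form a basis of $\mathcal P$. Up to an error $\prec t^{-1/2-\delta}$,
$$\nabla Q_k(x_t)=\partial H(x_t)^\top\sum_{i:k_i>0}k_i\,y_t^{k-e_i}e_i.\tag{12}$$
Let $j$ be the largest index with $k_j>0$, and put $l=k-e_j$. This identifies $k$ with a pair $(l,j)$ such that $l$ is supported in $\{1,\dots,j\}$. The coordinate functions correspond to $l=0$. There are three cases.

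*Case 1: $l\in\mathcal K$.* Put $k$ in $\mathcal I_1$, with $\sigma_{k,n}=\sqrt n\,\pi_n^l$. Any index $i<j$ in (12) is slow, so $b_i<b'_j$ by Assumption 3.3. By (11), its term decays polynomially faster than $\pi_t^l$. Step 3 gives, almost surely,
$$\nabla Q_k(x_t)=\pi_t^l\,(c_ke_j+o(1)),\qquad c_k=k_jW^l\ne0.$$
This also holds for the coordinate functions, with $c_k=1$. By Karamata's theorem,
$$(G_n^{(1)})_{kk'}\to\frac{c_kc_{k'}(S^{-1})_{jj'}}{1-\langle l+l',b\rangle}.$$

For fixed values of the $c_k$, the limit $G$ is the Gram matrix of the vectors $c_kU^{-\langle l,b\rangle}e_j$ for the inner product in (4). These vectors are linearly independent by Assumption 3.3. Those with $l\ne0$ span $\mathcal T$, whatever the nonzero values of the $c_k$. By the Schur complement formula, the leading block of $G^{-1}$ is $\Gamma$.

*Case 2: $l=e_i$ with $i$ fast.* Then $j$ is also fast. Put $k$ in $\mathcal I_2$, with $\sigma_{k,n}^2=\sum_{t\le n}\eta_t\sim\gamma\log n$. Up to a square-summable error, (12) equals $y_{i,t}e_j+y_{j,t}e_i$.

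By Step 4, $G_n^{(2)}$ tends to the Gram matrix of the vectors $Z'_ie_j+Z'_je_i$, $i\le j$. This matrix is positive definite because $Z'$ is a nondegenerate Gaussian vector.

*Case 3: $|l|\ge2$ and $l\notin\mathcal K$.* Put $k$ in $\mathcal I_3$. Every term in (12) has $\langle k-e_i,b'\rangle\ge\langle l,b'\rangle\ge1/2+\delta$, so the sequence is square-summable. Also $\nabla^2Q_k(0)=0$, since $|k|\ge3$. ∎

### B.2 Proof when $\gamma=\infty$

Put $z_t=x_t/\sqrt{\eta_{t+1}}$, which is bounded in every $L^p$ by Lemma 3.4. We have $\sqrt{\eta_t/\eta_{t+1}}=1+o(\eta_t)$, and the mean gradient is $Ax+O(\|x\|^{\min(s,2)})$. So Lemma A.1 applies with $A'=A$ and $S'=S$.

Take the monomials as the basis, and classify a monomial of degree $k+1$ as follows.

- If $k\alpha<1$, put it in $\mathcal I_1$, with $\sigma_{a,n}^2=n\eta_n^k$.
- If $k\alpha=1$ and $\sum_t\eta_t^k=\infty$, put it in $\mathcal I_2$, with $\sigma_{a,n}^2=\sum_{t\le n}\eta_t^k$.
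- Otherwise, put it in $\mathcal I_3$.

For two monomials in $\mathcal I_1$, of degrees $k+1$ and $k'+1$, the polynomial $h=\nabla Q_a^\top S^{-1}\nabla Q_{a'}$ is homogeneous of degree $k+k'$. Lemma A.1 and Karamata's theorem give
$$(G_n^{(1)})_{aa'}=\frac1n\sum_{t\le n}\Big(\frac{\eta_t}{\eta_n}\Big)^{(k+k')/2}h(z_{t-1})\to\frac{\mathbb Eh(Z)}{1-(k+k')\alpha/2}=\mathbb Eh(U^{-\alpha/2}Z).$$
The limit is positive definite because $U^{-\alpha/2}Z$ has a positive density. The Schur complement formula gives (b).

All monomials in $\mathcal I_2$ have the same degree, so Lemma A.1 also gives (c). For $\mathcal I_3$ we have $\sum_t\eta_t^k<\infty$. This implies square-summability, and it forces $k\ge2$. So (d) holds. ∎

## Appendix C. Proofs for the Regression Estimator

### C.1 Proof of Theorem 4.1

Use the basis of Proposition B.1. In this basis, let $\theta^*$ be the coefficient vector of $P$ and let $R_0$ be the penalty matrix. Put $D_n=\operatorname{diag}(\sigma_{a,n})$ and $\tilde V_n=D_n^{-1}V_nD_n^{-1}$. By (6), the normal equations are
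$$\big(\tilde V_nD_n(\hat\theta-\theta^*)\big)_a=\sum_{t\le n}u_{a,t}^\top S_n^{-1}(\xi_t+r_t)-\frac{(R_0\theta^*)_a}{\sigma_{a,n}}.\tag{13}$$

**The three classes decouple.** Fix $0<c<1$. If $a\in\mathcal I_1$, regular variation gives
$$\sum_{t\le cn}u_{a,t}^\top S^{-1}u_{a,t}\to c^{\nu_a}G_{aa}$$
in probability, for some $\nu_a>0$. The left side is monotone in $c$, and the limit is continuous on $[0,1]$. It follows that $\max_{t\le n}\|u_{a,t}\|=o_p(1)$.

If $a\in\mathcal I_2$, slow variation gives $\sum_{cn<t\le n}\|u_{a,t}\|^2=o_p(1)$. Split each sum at $cn$, apply the Cauchy–Schwarz inequality, and let $c\downarrow0$. This shows that the entries of $\tilde V_n$ between $\mathcal I_1$ and $\mathcal I_2$ are $o_p(1)$.

Next let $a\in\mathcal I_1\cup\mathcal I_2$, and let $(w_t)$ be almost surely square-summable. We have $u_{a,t}\to0$ for each fixed $t$, and $\sum_{t\le n}\|u_{a,t}\|^2=O_p(1)$. Splitting at a large fixed time gives
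$$\sum_{t\le n}\|u_{a,t}\|\,\|w_t\|=o_p(1).\tag{14}$$
This applies to $r_t$ and to the regressors in $\mathcal I_3$.

Since $S_n\to S$, the matrix $\tilde V_n$ is block diagonal up to $o_p(1)$. Its first two blocks have positive definite limits. Its third block dominates the corresponding block of $R_0$. Thus $\tilde V_n^{-1}=O_p(1)$, and $\tilde V_n^{-1}$ is asymptotically block diagonal with first block $G^{-1}$.

**The score.** For every $a$, the martingale $\sum_{t\le n}u_{a,t}\xi_t^\top$ has predictable variation $O_p(1)$. By Lenglart's inequality it is itself $O_p(1)$. Hence the right side of (13) is $O_p(1)$.

By (14), the $\mathcal I_1$ part of this right side equals $Z_n+o_p(1)$, where
$$Z_n=\Big(\sum_{t\le n}u_{a,t}^\top S^{-1}\xi_t\Big)_{a\in\mathcal I_1}.$$
The predictable covariance of $Z_n$ tends to $G$. The conditional fourth moments sum to $o_p(1)$, because $\max_t\|u_{a,t}\|=o_p(1)$. So $Z_n$ converges stably to $G^{1/2}N$.

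We conclude that $\hat\theta_a-\theta_a^*=O_p(1/\sigma_{a,n})$ for every $a$. By properties (a) and (d),
$$\hat\theta=O_p(1),\qquad\nabla^2\hat F_n(0)=A+o_p(1),\qquad\sqrt n\,\nabla\hat F_n(0)=[G^{-1}Z_n]_{1:d}+o_p(1).$$

**The critical point.** For each $\epsilon>0$ there is a fixed ball around $0$ on which $\nabla^2\hat F_n\succeq\lambda_1I/2$ with probability at least $1-\epsilon$, for large $n$. On this event, up to an event of vanishing probability, the ball contains exactly one critical point. That point is $O_p(n^{-1/2})$, and it equals $\hat x_n$ because $x_n\to0$. A Taylor expansion gives
$$\sqrt n\,\hat x_n=-A^{-1}\big[(G_n^{(1)})^{-1}Z_n\big]_{1:d}+o_p(1).\tag{15}$$
Given $G$, the limit is centered normal with covariance $A^{-1}\Gamma A^{-1}$. This covariance is deterministic. Hence $\sqrt n\,\hat x_n$ converges stably to $\mathcal N(0,\Sigma)$, independently of $\mathcal F_\infty$.

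**The covariance estimator.** We have $\hat A_n\to A$ in probability. The first $d$ columns of $\sqrt n\,\Phi(\hat x_n)D_n^{-1}$ form the identity matrix. By (a), its other columns in $\mathcal I_1\cup\mathcal I_2$ are $O_p(1/\sigma_{a,n})$. By (d), those in $\mathcal I_3$ are $O_p(n^{-1/2})$. Therefore $n\Phi(\hat x_n)V_n^{-1}\Phi(\hat x_n)^\top\to\Gamma$ in probability. ∎

### C.2 Proof of Proposition 4.3

By (4), $v^\top\Gamma^{-1}v\le v^\top S^{-1}v$. Equality holds if and only if $v^\top S^{-1}\mathbb Ew=0$ for all $w\in\mathcal T$.

If $\alpha\ge1/2$ and $\gamma\lambda_1>1/2$, then $\mathcal T$ is zero or consists of linear functions of $U^{-\alpha/2}Z$. All its elements have mean zero, so $\Gamma=S$.

If $\gamma\lambda_1<1/2$, then $U^{-b_1}e_j\in\mathcal T$ for every $j$. If $\alpha<1/2$, the cubes of the coordinates give $U^{-\alpha}Z_j^2e_j\in\mathcal T$ for every $j$. In both cases the means span $\mathbb R^d$, so the inequality is strict for every $v\ne0$. This proves part 1.

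In part 2, the minimization (4) separates over the coordinates, and (5) applies to each.

For part 3, odd moments of $Z$ vanish, so $\mathbb E(v+w\mid U)$ has the form $v+\sum_{1\le k<1/(2\alpha)}c_kU^{-k\alpha}$. Apply Jensen's inequality, multiply the vectors by $S^{-1/2}$, and use (5) in each coordinate. This gives the stated bound.

Finally, let $d=1$, $1/4\le\alpha<1/2$ and $X=U^{-\alpha/2}Z$. The only even power of $X$ in $\mathcal T$ is $X^2$, and odd powers are orthogonal to even ones. Hence
$$\frac S\Gamma=1-\frac{(\mathbb EX^2)^2}{\mathbb EX^4}=1-\frac{1-2\alpha}{3(1-\alpha)^2}.\qquad∎$$

### C.3 Proof of Remark 4.4

We have $x_t=y_t+O(\|x_t\|^2)$ almost surely. If $b_1<1/2$, Steps 2 and 3 of Section B.1 give $x_t/\pi_{1,t}\to W_1e_1\ne0$. Also $\pi_{1,\lfloor n/2\rfloor}/\pi_{1,n}\to2^{b_1}$. If $b_1>1/2$, Step 2 gives $x_t=O(t^{-1/2+\epsilon})$ for every $\epsilon>0$.

In either case $\hat\beta\to\beta$ almost surely. So the selected degree eventually takes one of at most two fixed admissible values.

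For two admissible degrees, the classes $\mathcal I_1$ coincide, and their unnormalized regressors differ by square-summable sequences. The right sides of (15) therefore agree up to $o_p(1)$. Both covariance estimators are consistent for $\Sigma$. ∎

## Appendix D. Proof of Theorem 4.5

**Step 1: a linear recursion at the checkpoints.** Let $\mathbf m(x)\in\mathbb R^J$ list the monomials of degrees $1,\dots,K$ in order of degree. Let $\iota=(I_d,0)^\top$, so that $x=\iota^\top\mathbf m(x)$. Then
$$\partial\mathbf m(x)\nabla P(x)=B\,\mathbf m(x)+(\text{terms of degree}>K).$$
The matrix $B$ is upper triangular with diagonal entries $\langle l,\lambda\rangle$, and $B\iota=\iota A$. By (6) and Taylor's formula,
$$\mathbf m(x_t)=(I-\eta_tB)\mathbf m(x_{t-1})-\eta_t\iota\xi_t+\eta_t(\xi''_t+r'_t).$$
Here $\xi''_t\prec t^{-\beta_0}$ is a martingale difference, and $r'_t\prec t^{-\min(1,s\beta_0)}$.

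The step sizes between two consecutive checkpoints sum to $1+O(1/t_k)$. With $\mathbf m_k=\mathbf m(x_{t_k})$ and $T=e^{-B}$, we obtain
$$\mathbf m_{k+1}=T\mathbf m_k+\omega_k,\qquad\omega_k=t_k^{-1/2}\big(\iota N_k+o_{L^2}(1)\big),\tag{16}$$
where
$$N_k=-t_k^{1/2}\sum_{t_k<t\le t_{k+1}}\eta_t\prod_{t<i\le t_{k+1}}(I-\eta_iA)\,\xi_t.$$
The $N_k$ are bounded in $L^2$, and their predictable covariances tend to the positive definite matrix
$$\Omega=\gamma\int_0^1e^{-u/\gamma}e^{-(1-u)A}Se^{-(1-u)A}\,du.$$
By the martingale central limit theorem, any fixed number of distinct $N_k$ with indices tending to infinity are asymptotically independent $\mathcal N(0,\Omega)$ vectors. This also holds conditionally on the past before the first of them.

**Step 2: trend and noise.** Split $\mathbf m_k$ and $\omega_k$ along the spectral subspaces of $T$ for the eigenvalues greater than, equal to and less than $\rho$. Mark the parts by $>$, $=$ and $<$.

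Since $(t_k/t_{k+1})^{1/2}\to\rho$, the limit $W=\lim_kT^{-k}\mathbf m_k^>$ exists. For a fixed large $k_*$, (16) gives
$$\mathbf m_k^>=T^kW-\sum_{i\ge k}T^{k-i-1}\omega_i^>,\qquad\mathbf m_k^<=T^{k-k_*}\mathbf m_{k_*}^<+\sum_{k_*\le i<k}T^{k-i-1}\omega_i^<.$$
On the middle subspace, $(T-\rho)^J$ vanishes. So $((L-\rho)^J\mathbf m^=)_k$ is a fixed linear combination of $\omega_k,\dots,\omega_{k+J-1}$. Setting $N_i=0$ for $i<k_*$, we conclude that
$$X'_k=v^\top x^*+a_k+t_k^{-1/2}\Big(\sum_{i\in\mathbb Z}c_i^\top N_{k+i}+o_{L^2}(1)\Big),\qquad a_k=\sum_zq_z(k)z^k.\tag{17}$$

Here $z$ runs over the eigenvalues of $T$ that exceed $\rho$. Each $q_z$ is a random polynomial that does not depend on $n$ and has degree less than the multiplicity of $z$.

The vectors $c_i$ are deterministic and decay geometrically as $|i|\to\infty$. Summing the geometric series gives, for $|u|=1$ and $u\ne1$,
$$c(u)^\top:=\sum_ic_i^\top u^i=\Big(\frac{\rho u-\rho}{1-\rho}\Big)^Jv^\top\iota^\top(\rho uI-T)^{-1}\iota.$$
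This rational function is not identically zero, because $z\,\iota^\top(zI-T)^{-1}\iota\to I_d$ as $z\to\infty$.

**Step 3: the learned filter removes the trend.** Every eigenvalue of $T$ is positive and at most $e^{-\lambda_1}$. Since $(K+1)\gamma\lambda_1>1/2$, this is less than $\rho^{1/(K+1)}$. Thus the characteristic polynomial $p_*$ of $T$, normalized by $p_*(1)=1$, belongs to $\Pi$. It annihilates $a$.

Write $k=k_{M+1}$. By (17), the criterion at $p_*$ is $O_p(1/t_k)$, and so is the criterion at $\hat p$. The coefficients of polynomials in $\Pi$ are bounded. Hence
$$\big((L-1)\hat p(L)a\big)_{k+j}=O_p(t_k^{-1/2}),\qquad0\le j<J.$$
As a sequence in $j$, the left side is annihilated by $p_*(L)$. Such a sequence is determined linearly by its first $J$ values. So all its coefficients in the basis $(j^rz^j)$ are $O_p(t_k^{-1/2})$.

If $q_z\ne0$ has degree $r$ and leading coefficient $q_z^0$, the coefficient of $j^rz^j$ is $(z-1)\hat p(z)q_z^0z^k$. Therefore, on the event $\{q_z\ne0\}$,
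$$\hat p(z)=O_p\big(z^{-k}t_k^{-1/2}\big).$$

The derivatives of $\hat p^{J+1}$ at $z$ of orders $0,\dots,J-1$ are all $O(|\hat p(z)|^2)$. Also $k_i=k_0+o(k_0)$ and $t_k^{-1/2}=\rho^{k+o(k)}$. It follows that, for $0\le i\le M$,
$$\sqrt{n_i}\,\big(\hat p(L)^{J+1}a\big)_{k_i}=O_p\Big(\sum_z\sqrt{n_i}\,k_0^J\,z^{k_i-2k}\,t_k^{-1}\Big)=O_p\Big(\sum_z(\rho/z)^{k_0+o(k_0)}\Big)=o_p(1).$$

**Step 4: studentization.** For $p\in\Pi$, applying $p(L)^{J+1}$ to the noise in (17) gives a moving average with transfer function $p(\rho u)^{J+1}c(u)$. With independent $\mathcal N(0,\Omega)$ inputs, its variance is
$$\sigma^2(p)=\frac1{2\pi}\int_0^{2\pi}|p(\rho e^{\mathrm i\phi})|^{2J+2}\,c(e^{\mathrm i\phi})^*\,\Omega\,c(e^{\mathrm i\phi})\,d\phi.$$
This is positive and continuous on the compact set $\Pi$. It is thus bounded away from zero and infinity.

The polynomial $\hat p$ is measurable with respect to $\mathcal G_n=\mathcal F_{t_{k+3J}}$. Truncate the moving averages at a large fixed lag. The resulting error is small in $L^2$, uniformly in $n$ and in the filter.

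For large $n$, the $M+1$ truncated averages involve disjoint sets of the vectors $N_i$, all later than time $t_{k+3J}$. By Steps 1 and 3, conditionally on $\mathcal G_n$, the variables
$$\sqrt{n_i}\,(Y_i-v^\top x^*)/\sigma(\hat p),\qquad0\le i\le M,$$
converge to independent standard normals. Since $t_{k+3J}\to\infty$, this convergence is stable.

Finally, $n_i/n_0\to0$ for $i\ge1$, so replacing $v^\top x^*$ by $Y_0$ in these $M$ variables has a negligible effect. This gives the Student limit. The length bound follows from $\hat\sigma=O_p(1)$ and $n_0\asymp n$. ∎

## Appendix E. Proofs of the Lower Bounds

Let $\chi$ be a smooth function that is supported in the unit ball and equals one near the origin.

### E.1 Proof of Theorem 5.1

Take $\varphi_a=\chi Q_a$ for $a\in\mathcal I_1$, with the sequences $\sigma_{a,n}$ of Proposition B.1. For bounded $h$, the Hessian of $F_{n,h}$ converges uniformly to that of $F$, and $\nabla F_{n,h}(0)=h_{1:d}/\sqrt n$. So $F_{n,h}$ is strongly convex for large $n$. Uniformly over bounded $h$,
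$$\sqrt n\,x^*_{n,h}=-A^{-1}h_{1:d}+o(1).\tag{18}$$

**The likelihood ratio.** Put $\delta_t=\nabla(F_{n,h}-F)(x_{t-1})$ and $\xi_t=g_t-\nabla F(x_{t-1})$. Since the noise is Gaussian, the log-likelihood ratio of the first $n$ iterates is exactly
$$\sum_{t\le n}\delta_t^\top S^{-1}\xi_t-\frac12\sum_{t\le n}\delta_t^\top S^{-1}\delta_t=:h^\top Z'_n-\frac12h^\top G'_nh.\tag{19}$$
By Lemma 3.4, $x_t\to0$ almost surely under $\mathbb P_F$. The cutoff therefore affects only finitely many terms, and $(Z'_n,G'_n)=(Z_n,G_n^{(1)})+o_p(1)$. By Sections A.3 and C.1, this pair converges in law to $(G^{1/2}N,G)$.

Let $h_n\to h$. The limiting likelihood ratio $\exp(h^\top G^{1/2}N-h^\top Gh/2)$ has conditional mean one given $G$. By Le Cam's first and third lemmas [22, Lemma 6.4 and Theorem 6.6], $\mathbb P_{n,h_n}$ is contiguous to $\mathbb P_F$, and its limit law is obtained by tilting with this ratio:
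$$(Z'_n,G'_n)\Rightarrow(G^{1/2}N+Gh,\ G)\quad\text{under }\mathbb P_{n,h_n}.\tag{20}$$

**Part 3.** By contiguity, (15) and the consistency of $\hat\Sigma_n$ remain valid under $\mathbb P_{n,h_n}$. With (18) and (20), this gives $\sqrt n(\hat x_n-x^*_{n,h_n})\Rightarrow\mathcal N(0,\Sigma)$. Since the convergent sequence $h_n$ is arbitrary, the conclusions hold uniformly on bounded sets.

**Part 1.** Give $h$ the prior $\mathcal N(0,\tau^2I)$. The run and (19) are well defined for every $h$. By (19), the posterior is normal with covariance $(G'_n+\tau^{-2}I)^{-1}$.

Put $\tilde v=(A^{-1}v,0)$. For a normal posterior and a symmetric nondecreasing loss, the posterior mean is optimal. The Bayes risk for estimating $-\tilde v^\top h$ is therefore
$$\mathbb E\,\ell\Big(|N_0|\big(\tilde v^\top(G'_n+\tau^{-2}I)^{-1}\tilde v\big)^{1/2}\Big),$$
where $N_0$ is an independent standard normal variable. By (20) and dominated convergence over $h$, this tends to the same expression with $G$ in place of $G'_n$.

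On the other hand, (18) and the uniform continuity of $\ell$ show that the Bayes risk is at most
$$\sup_{\|h\|\le c}\mathbb E_{n,h}\,\ell\big(\sqrt n\,|\vartheta_n-v^\top x^*_{n,h}|\big)+\|\ell\|_\infty\,\mathbb P(\|h\|>c)+o(1).$$
Let $n$, then $c$, and then $\tau$ tend to infinity. Part 1 follows because $\tilde v^\top G^{-1}\tilde v=v^\top\Sigma v$.

**Part 2.** By contiguity, $\sqrt n|I_n|\to2a$ in probability, uniformly over bounded $h$. Apply part 1 to the midpoint of $I_n$, with a loss that is zero on $[0,a+\epsilon]$ and one beyond $a+2\epsilon$. This gives
$$q\ge\mathbb P\big(|\mathcal N(0,v^\top\Sigma v)|>a+2\epsilon\big).$$
Now let $\epsilon\downarrow0$. ∎

### E.2 Proof of Theorem 5.2

Under $\mathbb P_F$, the first coordinate of $x_t$ is Gaussian with variance
$$v_t^2=S_{11}\sum_{r\le t}\eta_r^2\prod_{r<i\le t}(1-\eta_i\lambda_1)^2.$$
If $\gamma<\infty$, keeping one fixed large value of $r$ gives $v_t^2\ge t^{-2\gamma\lambda_1+o(1)}$. If $\gamma>0$, keeping the last $\lfloor\min(1/\eta_t,t/2)\rfloor$ terms gives $v_t^2\ge c\eta_t$ for large $t$.

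In all cases $v_t\ge t^{-\beta+o(1)}$. Thus, uniformly in $h>0$,
$$\mathbb P_F(\|x_t\|\le h)\le h\,t^{\beta+o(1)}.$$

Choose $\kappa$ with $\beta<\kappa<1/(2s)$. Then choose $\epsilon>0$ with $2\epsilon<\kappa-\beta$ and $\epsilon+\kappa s<1/2$. Define
$$F_n(x)=F(x)-\lambda_1n^{-1/2+\epsilon}\langle e_1,x\rangle\,\chi(n^\kappa x).$$
The $C^s$ norm of $\nabla F_n-\nabla F$ is $O(n^{-1/2+\epsilon+\kappa s})$, which tends to zero. Since $s>1$, the function $F_n$ is strongly convex for large $n$. Its minimizer is $n^{-1/2+\epsilon}e_1$, because the cutoff equals one near this point.

The Kullback–Leibler divergence between the two laws of the run is
$$\frac12\sum_{t\le n}\mathbb E_F\big\|S^{-1/2}\nabla(F_n-F)(x_{t-1})\big\|^2\le Cn^{2\epsilon-1}\sum_{t\le n}\mathbb P_F\big(\|x_{t-1}\|\le n^{-\kappa}\big)\le n^{2\epsilon-\kappa+\beta+o(1)}.$$
This tends to zero, and Pinsker's inequality completes the proof. ∎
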